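# A Quadratic Realization of Predefined-Time Ultimate Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** This technical note determines the least degree of a polynomial system whose solutions are predefined-time ultimately bounded with predefined bound. The property means that the parameters can be tuned so that every solution lies in an arbitrarily small ball after an arbitrarily short time. Cubic damping provides it, whereas degree two appears to be excluded, because homogeneous quadratic fields are time-reversible. We show that degree two suffices in every dimension $n\ge4$. The proposed systems tolerate bounded perturbations, their overshoot factor outside the target ball can be arbitrarily close to one, and their solutions descend from infinity at least as fast as $t^{-(2n-3)/(2n-6)}$. No quadratic system with the property attains the factor one or the rate $1/t$. Moreover, among quadratic systems whose solutions are bounded by an affine function of the initial norm, dimension four is the least possible. The results give the least degree of a robust static polynomial reaching law with such an overshoot bound.

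## I. Introduction

Control tasks with deadlines call for convergence times that are known in advance. Finite-time stability [1] provides a settling time, fixed-time stability [2], [3] bounds it uniformly in the initial condition, and predefined-time stability [4] makes the bound a design choice. A recent survey is [5].

Exact settling requires a non-Lipschitz vector field. On the other hand, Jiménez-Rodríguez *et al.* [6] introduced *predefined-time ultimate boundedness with predefined bound*, in which the origin is replaced by a ball of assignable radius. This notion is compatible with polynomial dynamics: the cubic system $\dot x=-\rho\|x\|^2x$ has it, and polynomial feedbacks with this behavior were designed for linear plants in [3]. It is then natural to ask whether degree three is necessary.

The theory of quadratic systems suggests that it is. Uniform convergence from infinity is usually deduced from asymptotic stability of the leading homogeneous part [2], and a homogeneous quadratic field is never asymptotically stable [7], [8]. The boundedness results in [9]–[11] concern nonlinearities that conserve a quadratic form; when that form is positive definite, the decay is at most exponential. A cubic system can be made quadratic by adding variables, even with local stability preserved [12], but the two systems agree only on an invariant manifold.

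This paper shows that degree three is not necessary. In each dimension $n\ge4$, an explicit quadratic system brings the whole state space into a ball in a uniform time (Theorem 1). To the best of our knowledge, no such system was known in any dimension. The effect is produced by the interaction of the quadratic part with a linear term. For $n\le3$, no such system exists if the overshoot is required to grow at most linearly with the initial norm (Theorem 2). Finally, both results are applied to the robust reaching problem of [6].

## II. Preliminaries

### A. Notation

- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $e_1,\dots,e_n$ is the standard basis of $\mathbb R^n$.
- A dot denotes the derivative in $t$. A prime denotes the derivative in an auxiliary time $\tau$.
- A field is *quadratic* if its components are polynomials of degree at most two. Thus $\|x\|x$ is not quadratic.
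- $N$ is the shift on $\mathbb R^k$, given by $Nz=(0,z_1,\dots,z_{k-1})$.

### B. On predefined-time ultimate boundedness

Let $\Phi(t,x_0)$ denote the solution of
$$\dot x=f(x;\rho),\qquad x(0)=x_0\in\mathbb R^n,\tag{1}$$
where $f$ is polynomial in $x$ and $\rho$ collects the tunable parameters.

**Definition 1** ([6, Definition 3]). The solutions of (1) are **predefined-time ultimately bounded with predefined bound** if, given $T_c,b>0$, some $\rho$ yields $\|\Phi(t,x_0)\|\le b$ for all $x_0$ and all $t\ge T_c$.

**Definition 2.** A forward complete field $F$, with flow $\Phi$,

- is **fixed-time ultimately bounded** if there are $T,R>0$ such that $\|\Phi(t,x_0)\|\le R$ for all $x_0$ and all $t\ge T$;
- is **slow** if $\Phi(T,\mathbb R^n)$ is unbounded for every $T>0$;
- has **linear overshoot** if there is $K$ such that $\|\Phi(t,x_0)\|\le K(1+\|x_0\|)$ for all $x_0$ and all $t\ge0$.

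These properties are invariant under affine changes of coordinates. If $F$ has the first one, then
$$f(x;\rho)=\rho_1\rho_2F(x/\rho_2)\tag{2}$$
satisfies Definition 1 with $\rho_1=T/T_c$ and $\rho_2=b/R$. Hence the question of the least degree concerns a single field.

**Example 1.** The scalar system $\dot x=-x^3$ is fixed-time ultimately bounded. Setting $y=x^2$ gives the quadratic system $\dot x=-xy$, $\dot y=-2y^2$, whose solutions with $y(0)<0$ escape in finite time.

### C. Quadratic vector fields

Write a quadratic field as $F(x)=Q(x)+Ax+F(0)$, where the *leading part* $Q$ is homogeneous of degree two and has flow $\Phi_Q$. Three facts will be used.

- **(F1)** As $\epsilon\to0^+$, $\epsilon\Phi(\epsilon t,x/\epsilon)\to\Phi_Q(t,x)$ wherever the latter is defined, since the rescaled field is $Q(x)+\epsilon Ax+\epsilon^2F(0)$.
- **(F2)** If $x(t)$ solves $\dot x=Q(x)$, so does $-x(-t)$.
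- **(F3)** There is $\xi\ne0$ with $Q(\xi)=0$ or $Q(\xi)=\xi$ [7].

**Definition 3.** A **gauge** is a Lipschitz, positive definite function $W$ with $W(rx)=rW(x)$ for all $r>0$.

**Lemma 1.** *Let $F$ be quadratic and forward complete. If a gauge is nondecreasing along all solutions of $Q$, or nonincreasing along all of them, then $F$ is slow.*

*Proof.* By (F2), replacing $W(x)$ with $W(-x)$ reduces the second case to the first. Along a solution of $F$, compare $x(t+\epsilon)$ with $\Phi_Q(\epsilon,x(t))$. The Lipschitz property gives $\dot W\ge-C(1+W)$ almost everywhere. Hence $1+W(\Phi(T,x_0))\ge e^{-CT}(1+W(x_0))$. ∎

**Proposition 1.** *Let $F$ be quadratic and fixed-time ultimately bounded. Then:*

*(i) $Q\neq0$, and no gauge is nonincreasing along the solutions of $F$ outside a ball;*

*(ii) there are no $C,t_0>0$ such that $\|\Phi(t,x_0)\|\le C/t$ for all $x_0$ and all $0<t\le t_0$.*

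*Proof.* (i) By (F1), such a gauge would be nonincreasing along $Q$. If $Q=0$, every gauge is. Lemma 1 excludes both cases.

(ii) By (F1), the bound would give $\|\Phi_Q(t,x)\|\le C/t$ for all $t>0$ in the interval of existence. The solution starting at the vector $\xi$ of (F3) is $\xi$ or $\xi/(1-t)$, and both violate this bound. ∎

In particular, no quadratic system can be certified by [6, Theorem 2] with a Lyapunov function that depends only on $\|x\|$.

### D. An estimate for damped integrator chains

The next lemma takes the place of a Lyapunov inequality. Its proof uses rescaled test functions, in the spirit of [13]. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$.

**Lemma 2.** *For each $k$ there is $c_k>0$ with the following property. Let $p:[0,\tau_1]\to\mathbb R^k$ be an absolutely continuous solution of*
$$p'=Np-hp+d,\tag{3}$$
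*where $h$ is a continuous scalar function with $h\ge p_k^2$, and $\|d\|\le\bar d$. For $1\le L\le\tau\le\tau_1$ and $1\le i\le k$,*
$$\Big|p_i(\tau)-\int_0^L\frac{r^{i-1}}{(i-1)!}\,\chi\Big(\frac rL\Big)\psi(r)\,d_1(\tau-r)\,dr\Big|\le c_k\big(L^{i-k-1/2}+\bar dL^{i-1}\big),\tag{4}$$
*where $\psi(r)=\exp\big(-\int_{\tau-r}^{\tau}h\big)\le1$.*

*Proof.* Let $\varphi(r)=\chi(r/L)\,r^{i-1}/(i-1)!$ and $U(r)=\psi(r)p(\tau-r)$. Then $dU/dr=-NU-\psi(r)d(\tau-r)$. The function $\sum_{j=1}^k\varphi^{(j-1)}U_j$ equals $p_i(\tau)$ at $r=0$ and vanishes at $r=L$. Its derivative telescopes, so
$$p_i(\tau)=\int_0^L\Big(\psi\sum_{j=1}^k\varphi^{(j-1)}d_j(\tau-r)-\varphi^{(k)}U_k\Big)dr.$$
The term $j=1$ is the integral in (4). On $[0,L]$ one has $|\varphi^{(j)}|\le CL^{i-1-j}$ for $j\le k$, with $C$ depending only on $k$. Thus the terms $j\ge2$ contribute $O(\bar dL^{i-1})$. Finally,
$$\int_0^LU_k^2\,dr\le\int_0^L\psi(r)^2h(\tau-r)\,dr\le\tfrac12,$$
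so the last term is $O(L^{i-k-1/2})$ by the Cauchy–Schwarz inequality. ∎

## III. Fixed-time ultimate boundedness in degree two

This section contains the main results: a construction for $n\ge4$, and an obstruction for $n\le3$ under linear overshoot.

### A. Dimension four and higher

Let $n\ge4$ and $k=n-2$. Write $x=(x_1,x_2,z)$ with $z\in\mathbb R^k$, and set
$$y=z_{k-1}=x_{n-1},\qquad\sigma=\tfrac14z^TNz,\qquad\alpha=\frac{2n-6}{2n-3}.$$
Define the homogeneous quadratic field
$$E(x)=\begin{bmatrix}x_2^2-\sigma\\ \|z\|^2-x_1x_2-\sigma\\ \tfrac14(x_1+x_2)Nz-x_2z\end{bmatrix}.$$
Expansion gives $x^TE(x)=0$. The terms that involve neither $N$ nor $\sigma$ are the energy-transfer couplings of shell models of turbulence, called pump gates in [14]. Consider the system
$$\dot x=E(x)-(\eta y+\mu)x+Ax+\Delta(t),\tag{5}$$
where $\eta>0$, $\mu\ge0$, and $\Delta$ is measurable with $\|\Delta\|\le\delta$. The only condition on the matrix $A$ will be $A_{31}>0$.

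The term $-\eta yx$ damps the state when $y>0$ and amplifies it when $y<0$. A large solution spends almost all of its time near the directions $\pm e_1$. The next lemma shows that the entry $A_{31}$ biases $y$ toward positive values near both of them.

**Lemma 3.** *There is $D>0$, depending only on $n$, with the following property. Given $A$ with $A_{31}>0$, $\delta\ge0$ and $K>1$, there are $c,R_0>0$, independent of $\eta$ and $\mu$, such that*
$$\int_Iy\,dt\ge cR^\alpha|I|-D\tag{6}$$
*whenever $R\ge R_0$ and a solution of (5) satisfies $R/2\le\|x\|\le KR$ on a compact interval $I$ of length $|I|$.*

*Proof.* The constants $C$, $c_1$ and those in $O(\cdot)$ depend only on $n,A,\delta,K$, and $R$ is taken large in terms of these data. Put
$$w=x_1+x_2,\qquad q=x_2,\qquad H=2q^2+\|z\|^2-2\sigma,\qquad\gamma=q+\eta y+\mu.$$
Write $g=Ax+\Delta=(g_1,g_2,g_z)$ and $g_w=g_1+g_2$, so that $\|g\|\le C\|x\|$. System (5) becomes
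$$\begin{aligned}\dot w&=H-\gamma w+g_w,\\ \dot q&=H+\sigma-wq-\gamma q+g_2,\\ \dot z&=\tfrac14wNz-\gamma z+g_z.\end{aligned}\tag{7}$$
Since $|\sigma|\le\|z\|^2/4$, one has $2q^2+\frac12\|z\|^2\le H\le2q^2+\frac32\|z\|^2$.

*Step 1: splitting the interval.* Let $\omega=w/\|x\|$. The identity $\|z\|^2=\|x\|^2-q^2-(w-q)^2$ gives $H-qw\ge\frac12(\|x\|^2-w^2)$. Radial terms do not affect $\omega$, and $E$ preserves $\|x\|$. Therefore
$$\dot\omega=\frac{H-qw}{\|x\|}+O(1)\ge\frac{\|x\|}4\qquad\text{when }|\omega|\le\tfrac12.$$
Thus $I$ splits into consecutive, possibly empty, intervals $I_-,I_0,I_+$, on which $\omega\le-\frac12$, $|\omega|\le\frac12$ and $\omega\ge\frac12$, respectively. Moreover,
$$\int_{I_0}\|x\|\,dt\le4.\tag{8}$$

*Step 2: common equations on $I_-$ and $I_+$.* On either interval, set
$$p=z/|w|,\qquad v=q/w,\qquad d\tau=\tfrac14w\,dt,$$
with $\tau$ shifted to range over $[0,\tau_1]$. On $I_-$, the time $\tau$ runs opposite to $t$. In both cases $\|p\|,|v|\le2$, and (7) yields equation (3) with
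$$h=\frac{4H}{w^2},\qquad d=\frac4{w^2}\big(\operatorname{sign}(w)\,g_z-g_wp\big).$$
Here $h\ge2\|p\|^2$, $h=8v^2+O(\|p\|^2)$ and $\|d\|\le C/R$. Likewise,
$$\begin{aligned}v'&=h+p^TNp-4v-hv+O(1/R)\\&=-4(1-2v+2v^2)\,v+O(\|p\|^2+1/R).\end{aligned}\tag{9}$$

*Step 3: upper bounds.* Define $\lambda$ by $R=\lambda^{k+1/2}$. Lemma 2 with $L=\min\{\tau,\lambda\}$ gives
$$|p_i(\tau)|\le c_k\tau^{i-k-1/2}+C\lambda^{i-k-1/2}\qquad(\tau\ge1).\tag{10}$$
Hence $\|p\|^2\le C/\lambda$ for $\tau\ge\lambda$. Since $1-2v+2v^2\ge\frac12$, equation (9) gives $|v|\le2e^{-2\lambda}+C/\lambda$ for $\tau\ge2\lambda$. Consequently $x/w=e_1+O(\lambda^{-1/2})$ there, and
$$h\le\frac C\lambda,\qquad d_1=\frac4{|w|}\big(A_{31}+O(\lambda^{-1/2})\big)\ge\frac{A_{31}}{KR}\qquad(\tau\ge2\lambda).\tag{11}$$

*Step 4: a lower bound.* Let $M\ge2$ and $\tau\ge(M+2)\lambda$. Apply Lemma 2 with $i=k-1$ and $L=M\lambda$. By (11), the integrand in (4) is nonnegative, and for $r\le\lambda$ one has $\chi(r/L)=1$ and $\psi(r)\ge e^{-C}$. The integral is therefore at least $2c_1\lambda^{k-1}/R=2c_1\lambda^{-3/2}$, where $c_1>0$ does not depend on $M$. Thus
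$$p_{k-1}(\tau)\ge\lambda^{-3/2}\big(2c_1-c_kM^{-3/2}-CM^{k-2}/\lambda\big).$$
Fix $M$ large, and then take $R$ large, so that the right-hand side is at least $c_1\lambda^{-3/2}$.

On the remaining range $\tau\le(M+2)\lambda$, use $\|p\|\le2$ for $\tau\le1$ and (10) afterward. The integral of $|p_{k-1}|+c_1\lambda^{-3/2}$ over this range is at most
$$2+2c_k+C(M+2)\lambda^{-1/2}\le3+2c_k.$$
Hence, whatever the value of $\tau_1$,
$$\int_0^{\tau_1}p_{k-1}\,d\tau\ge c_1\lambda^{-3/2}\tau_1-3-2c_k.$$

*Step 5: return to the original time.* One has $y\,dt=4p_{k-1}|d\tau|$, $4\tau_1=\int_{I_\pm}|w|\,dt\ge R|I_\pm|/4$ and $R\lambda^{-3/2}=R^\alpha$. With $c=c_1/4$, this gives
$$\int_{I_\pm}(y-cR^\alpha)\,dt\ge-12-8c_k.$$
On $I_0$, one has $y-cR^\alpha\ge-2\|x\|$ for large $R$, so (8) bounds the corresponding integral below by $-8$. Summing proves (6) with $D=32+16c_k$. ∎

**Theorem 1.** *Let $n\ge4$, $A_{31}>0$, $\eta>0$, $\delta\ge0$, and $K=e^{2\eta D}$ with $D$ from Lemma 3. There are $R_0,T_0>0$ such that, for every $\mu\ge0$ and every measurable $\Delta$ with $\|\Delta\|\le\delta$, each solution of (5) exists for all $t\ge0$ and satisfies*
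$$\|x(t)\|\le K\max\Big\{R_0,\ \min\big\{\|x_0\|,\ R_0(T_0/t)^{1/\alpha}\big\}\Big\}\qquad(t>0).\tag{12}$$
*In particular, $\|x(t)\|\le KR_0$ for all $x_0\in\mathbb R^n$ and all $t\ge T_0$.*

*Proof.* For $\|x\|\ge1$,
$$\frac d{dt}\log\|x\|\le-\eta y+\|A\|+\delta.$$
Take $c$ and $R_0$ from Lemma 3, and enlarge $R_0\ge2$ so that $\eta cR_0^\alpha\ge2(\|A\|+\delta)$. Suppose that $\|x(t_0)\|=R\ge R_0$. As long as $R/2\le\|x\|\le KR$, inequality (6) gives
$$\log\frac{\|x(t)\|}R\le\eta D-\tfrac12\eta cR^\alpha(t-t_0).$$
Since $\eta D<\log K$, the solution leaves this shell through its inner boundary. It reaches that boundary within time $C_1R^{-\alpha}$, where $C_1=2(\eta D+\log2)/(\eta c)$.

Two consequences follow for every $R\ge R_0$.

(a) If $\|x(t_0)\|\le R$, then $\|x(t)\|\le KR$ for all $t\ge t_0$. Otherwise, apply the preceding estimate from the last time at which $\|x\|=R$ before the level $KR$ is first reached. In particular, solutions exist for all $t\ge0$.

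(b) Every solution reaches the ball of radius $R$ within time $C_1R^{-\alpha}/(1-2^{-\alpha})$. This follows by summing the durations of the successive halvings of $\|x\|$.

Write the time in (b) as $T_0(R_0/R)^\alpha$. Given $t$, let $R$ be the maximum in (12). Then either $\|x_0\|\le R$ or $t\ge T_0(R_0/R)^\alpha$, and (a) and (b) give $\|x(t)\|\le KR$. ∎

**Remark 1.** The factor $K$ tends to $1$ as $\eta\to0$, and the exponent $1/\alpha=1+\frac3{2n-6}$ tends to $1$ as $n\to\infty$. By Proposition 1, neither limit is attained by a fixed-time ultimately bounded quadratic field.

**Example 2.** For $n=4$, $\eta=1$, $\mu=0$, $\Delta=0$ and $Ax=x_1e_3$, system (5) reads
$$\begin{aligned}\dot x_1&=x_2^2-\tfrac14x_3x_4-x_1x_3,\\ \dot x_2&=x_3^2+x_4^2-x_1x_2-\tfrac14x_3x_4-x_2x_3,\\ \dot x_3&=x_1-x_2x_3-x_3^2,\\ \dot x_4&=\tfrac14(x_1+x_2)x_3-x_2x_4-x_3x_4.\end{aligned}$$
All its solutions satisfy $\|x(t)\|\le C\max\{1,t^{-5/2}\}$ with the same constant $C$.

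The single linear term is decisive. If it is deleted, the whole $x_1$-axis consists of equilibria. If its sign is reversed, every solution with $\|x_0\|>KR_0$ escapes to infinity by time $T_0$. Indeed, if such a solution existed on $[0,T_0]$, then $-x(T_0-t)$ would solve the displayed system and violate (12).

### B. Dimension three and lower

Call a homogeneous quadratic field $Q$ **neutral** if, for some $K$,
$$K^{-1}\|x\|\le\|\Phi_Q(t,x)\|\le K\|x\|\qquad\text{for all }x\text{ and all }t\in\mathbb R.$$
By (F2), the upper bound for $t\ge0$ implies the rest. Hence neutrality passes to invariant subspaces and to linear quotients. By (F1), the leading part of a quadratic field with linear overshoot is neutral.

**Lemma 4.** *Let $Q$ be neutral.*

*(i) If $Q(\xi)=\nu\xi$ with $\xi\ne0$, then $\nu=0$.*

*(ii) If all values of $Q$ are multiples of one vector $\xi\neq0$, then $Q=0$.*

*(iii) If $n=2$ and $Q\ne0$, then $Q(x)=\ell(x)Bx$ with $\ell$ a linear form, and in every such factorization $B$ has nonreal eigenvalues. In suitable linear coordinates,*
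$$Q(x)=x_2B_\kappa x,\qquad B_\kappa=\begin{bmatrix}\kappa&-1\\1&\kappa\end{bmatrix},$$
*and $Q$ has a nondecreasing gauge.*

*Proof.* (i) Otherwise, the solution $\xi/(1-\nu t)$ is unbounded.

(ii) By (i), $Q(\xi)=0$. On each line parallel to $\xi$, the system is therefore a scalar affine equation. All its solutions are bounded on $\mathbb R$ only if it vanishes identically.

(iii) By (F3) and (i), $Q$ vanishes on a line, which gives the factorization. Suppose that $B$ has a real eigenvector. If it lies outside $\ker\ell$, its eigenvalue is zero by (i). If it lies in $\ker\ell$, then $\ell B=\nu\ell$ and $\dot\ell=\nu\ell^2$, so $\nu=0$. In both cases $B$ is singular, and (ii) gives $Q=0$, a contradiction.

The normal form follows from the real canonical form of $B$, a rotation and a dilation. In polar coordinates with $|\theta|\le\pi$, it reads $\dot\theta=x_2$, $\dot r=\kappa x_2r$. The gauge $W=re^{|\kappa\theta|}$ satisfies $\dot W=(\kappa x_2+|\kappa x_2|)W\ge0$. ∎

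Now let $n=3$ and $Q(\xi)=0$ with $\xi\neq0$. In coordinates $(w,z)\in\mathbb R\times\mathbb R^2$ with $\xi=(1,0)$,
$$Q(w,z)=\big(w\,l(z)+S(z),\ wJz+P(z)\big),\tag{13}$$
where $l$ is linear, $J$ is a matrix, and $S,P$ are homogeneous quadratic. For $w>0$, set $p=z/w$ and $d\tau=w\,dt$. Along $Q$,
$$p'=X(p):=Jp+P(p)-\big(l(p)+S(p)\big)p,\qquad(\log w)'=l(p)+S(p).\tag{14}$$

Two standard results are needed.

- For every finite $r$, an equilibrium of a smooth field has a locally invariant $C^r$ manifold tangent to its center subspace [15].
- Suppose that an isolated zero of an analytic planar field has one zero and one nonzero eigenvalue. Then there are $a\ne0$ and $j\ge2$ such that the field on a sufficiently smooth center manifold is $as^j+o(s^j)$. The index of the zero is odd exactly when $j$ is odd [16, Theorem 2.19].

**Lemma 5.** *Let $F$ be a forward complete quadratic field on $\mathbb R^3$ whose leading part (13) is neutral. Then $F$ is slow in each of the following cases:*

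*(a) $J$ is invertible;*

*(b) $J$ has one zero and one nonzero eigenvalue, and $0$ is an isolated zero of $X$ of odd index.*

*Proof.* Suppose first that the eigenvalues of $J$ are nonzero and purely imaginary. Choose coordinates in which $J$ is skew-symmetric. After a translation of $z$, the system has $\dot z=wJz+\tilde P(z)$ with $\tilde P$ a polynomial. While $\|z\|\le1$ and $w\ge1$, one has $|\dot w|\le Cw$, and $\zeta=z+J^{-1}\tilde P(0)/w$ satisfies
$$\dot\zeta=wJ\zeta+O(\|\zeta\|+1/w).$$
Fix $T$, and take $\zeta(0)=0$ and $w(0)$ large. Since $\zeta^TJ\zeta=0$, Gronwall's inequality gives $z=O(1/w(0))$ and $w\ge e^{-CT}w(0)$ throughout $[0,T]$. Thus $F$ is slow.

In the remaining cases, put $\epsilon=1/w$. Along $F$, both equations in (14) acquire polynomial terms in $(p,\epsilon)$ that are divisible by $\epsilon$. Together with $\epsilon'=-\epsilon(\log w)'$, they define a polynomial system with an equilibrium at $(p,\epsilon)=0$. Restrict this system to a center manifold.

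If $J$ is hyperbolic, the manifold is a graph $p=O(\epsilon)$. On it, $(\log w)'=O(\epsilon)$, that is, $\frac d{dt}\log w=O(1)$. Taking $w(0)$ large shows that $F$ is slow, which completes (a).

In case (b), diagonalize $J$ with the zero eigenvalue first. The manifold is a graph over $(p_1,\epsilon)$, and on it
$$p_1'=\varphi(p_1)+O(\epsilon),\qquad(\log w)'=\psi(p_1)+O(\epsilon).$$
Here $\varphi(s)=as^j+o(s^j)$ with $j$ odd, and $\varphi,\psi$ may be taken of class $C^{j+1}$. The change $x\mapsto-x$ replaces $X$ with $-X$, so we may assume $a<0$.

At $\epsilon=0$, these equations describe orbits of $Q$ along which $p_1\to0$ and $\log w$ changes by $\int(\psi/\varphi)\,dp_1$. Neutrality bounds this integral. Hence the Taylor coefficients of $\psi$ of order less than $j$ vanish, and $\psi/\varphi$ has a $C^1$ primitive $G$ near $0$. Along $F$, it follows that
$$\frac d{dt}\big(\log w-G(p_1)\big)=O(1).$$
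Since $a<0$ and $j$ is odd, $p_1$ cannot leave a fixed small interval around $0$ while $\epsilon$ is sufficiently small. Therefore, for any $T$ and all large $w(0)$, the solution on the manifold with $p_1(0)=0$ satisfies $w(T)\ge e^{-C(1+T)}w(0)$. ∎

**Theorem 2.** *If $n\le3$, every quadratic field on $\mathbb R^n$ with linear overshoot is slow. Consequently, a fixed-time ultimately bounded quadratic field with linear overshoot exists on $\mathbb R^n$ if and only if $n\ge4$.*

*Proof.* The second statement follows from the first and Theorem 1. For the first, recall that $Q$ is neutral. If $Q=0$ or $n\le2$, Lemmas 1 and 4 apply. Let $n=3$ and $Q\ne0$.

*Case 1: $Q$ does not vanish identically on any two-dimensional subspace.* Then its components have no common linear factor. By Lemma 4(ii), they have no common quadratic factor either. By Bézout's theorem, $Q$ vanishes on only finitely many lines through the origin.

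By Lemma 4(i), these lines give all the zeros of the tangential part of $Q$ on the unit sphere. By (F2), antipodal zeros have the same index. The indices sum to $2$ by the Poincaré–Hopf theorem, so some zero $\xi$ has odd index. Use (13) and (14) at this zero. By Lemma 5, it suffices to show that $J$ is not nilpotent.

Suppose that $J=0$. Then $\dot z=P(z)$ is a neutral quotient. If $P(p)-l(p)p\ne0$ for all $p\ne0$, the index of $X$ is the degree of an even map of the circle, which is even. Hence $P(\zeta)=l(\zeta)\zeta$ for some $\zeta\ne0$, and Lemma 4(i) gives $l(\zeta)=0$ and $P(\zeta)=0$. On the plane spanned by $\xi$ and $(0,\zeta)$, the field $Q$ is then parallel to $\xi$. By Lemma 4(ii) it vanishes there, a contradiction.

Suppose that $J\ne0$ is nilpotent, say $Jz=(z_2,0)$. Near the origin, $X_1=0$ defines a curve $p_2=O(p_1^2)$. If $P_2(1,0)\ne0$, then $X_2$ has a fixed sign on this curve away from the origin. In that case $X$ omits a direction and has index zero. Hence $P_2(1,0)=0$, and the plane $z_2=0$ is invariant. On it, $\dot z_1=P_1(1,0)z_1^2$, so neutrality forces $P_1(1,0)=0$. Again $Q$ is parallel to $\xi$ on a plane containing $\xi$, a contradiction.

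*Case 2: $Q(x)=\ell(x)Bx$ with $\ell\ne0$.* Let $\mathcal U$ be the largest $B$-invariant subspace of $\ker\ell$.

*Case 2a: $\dim\mathcal U=2$.* Then $\dot\ell=\nu\ell^2$, so $\nu=0$. On the plane $\ell=1$, the flow of $Q$ is $e^{tB}$. This plane spans $\mathbb R^3$, so the group $e^{tB}$ is bounded and preserves an inner product. The associated norm is constant along $Q$, and Lemma 1 applies.

*Case 2b: $\mathcal U=\{0\}$.* No real eigenvector of $B$ lies in $\ker\ell$, so every real eigenvalue is zero by Lemma 4(i). If $B$ were nilpotent, observability of $(\ell,B)$ would provide $x$ with $\ell(e^{sB}x)=1+s^2$. The curve $e^{sB}x$ would be an unbounded orbit of $Q$. Thus $B$ has a kernel vector $\xi$ and two nonreal eigenvalues. At $\xi$, the matrix $J$ is induced by $\ell(\xi)B$ on $\mathbb R^3/\mathbb R\xi$. It is invertible, and Lemma 5(a) applies.

*Case 2c: $\dim\mathcal U=1$.* The quotient of $Q$ by $\mathcal U$ is neutral. It is nonzero, since otherwise $\ker\ell$ would be invariant. By Lemma 4(iii), $B$ has two nonreal eigenvalues, and in suitable coordinates
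$$Q(w,z)=(\nu z_2w,\ z_2B_\kappa z).$$
If $\nu=0$, Lemma 1 applies to $|w|+W(z)$, with $W$ from Lemma 4(iii).

Let $\nu\ne0$, and let $w\beta$, with $\beta\in\mathbb R^2$, be the term containing $w$ in the $z$-equation of $F$. If $\beta=0$, this equation is a closed planar system. It is slow by Lemmas 1 and 4(iii), and so is $F$.

It remains to exclude $\beta\ne0$. In the variables $(\epsilon^2w,\epsilon z,t/\epsilon)$, the system tends as $\epsilon\to0^+$ to
$$\dot w=\nu z_2w,\qquad\dot z=z_2B_\kappa z+w\beta.\tag{15}$$
Linear overshoot passes to the limit as $|w(t)|\le K|w(t_0)|$ for $t\ge t_0$. The symmetry $(w,z,t)\mapsto(w,-z,-t)$ of (15) extends this bound to $t\le t_0$. Hence $\theta(t)=\int_0^tz_2$ is bounded on every solution with $w\ne0$. Such solutions are global, because
$$\frac d{dt}\big(e^{-\theta B_\kappa}z\big)=we^{-\theta B_\kappa}\beta.\tag{16}$$

If $\beta_2\ne0$, then $\dot z_2=w\beta_2$ has a fixed sign at the zeros of $z_2$. Thus $\theta$ is eventually monotone and converges, and $w\to w_\infty\ne0$. By (16), $z(t)/t\to w_\infty\beta$, which contradicts the boundedness of $\theta$.

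If $\beta_2=0$, put $a_2=-2/\nu$ and $a_1=-1-\kappa a_2$. Substitution shows that
$$z=\frac{(a_1,a_2)}t,\qquad w=\frac{a_1^2+a_2^2}{\beta_1t^2}$$
solves (15) for $t<0$. This contradicts the bound on $w$. ∎

## IV. Application: polynomial predefined-time controller design

### A. Problem statement

In [6, Section IV], the problem of steering a perturbed affine system to a desired manifold is reduced to the control of
$$\dot s=u+\Delta(t),\qquad s,u\in\mathbb R^m,\qquad\|\Delta\|\le\delta.\tag{17}$$
Given $T_c,b>0$ and $K>1$, the goal here is a static polynomial feedback $u(s)$ of least degree such that, for all initial conditions and all admissible perturbations,
$$\|s(t)\|\le\max\{b,K\|s_0\|\}\quad(t\ge0),\qquad\|s(t)\|\le b\quad(t\ge T_c).\tag{18}$$
The controllers of [6] meet (18), even with $K=1$, but they are built from nonpolynomial functions of $\|s\|$.

### B. Proposed solution

For $m\ge4$, apply Theorem 1 with $n=m$, $Ax=x_1e_3$, $\eta=(\log K)/(2D)$ and perturbation bound $1$. This gives $R_0$ and $T_0$, which depend only on $m$ and $K$. Define
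$$F(x)=E(x)-(\eta x_{m-1}+\mu)x+x_1e_3,\qquad\mu=\eta KR_0+2.$$

**Corollary 1.** *The least degree of a static polynomial feedback that achieves (18) for system (17) is three if $m\le3$ and two if $m\ge4$. For $m\ge4$, one may take*
$$u=\rho_1\rho_2F(s/\rho_2),\qquad\rho_2=\frac b{KR_0},\qquad\rho_1\ge\max\Big\{\frac{T_0}{T_c},\frac\delta{\rho_2}\Big\}.\tag{19}$$
*If $\Delta=0$, this feedback also makes the origin globally asymptotically stable.*

*Proof.* In the state $x=s/\rho_2$ and the time $\rho_1t$, the closed loop (17), (19) is system (5) with a perturbation of norm at most $\delta/(\rho_1\rho_2)\le1$. Hence (12) gives (18). Moreover, $x^TF(x)\le-\|x\|^2$ for $\|x\|\le KR_0$. Every solution enters this ball, which proves global asymptotic stability when $\Delta=0$.

For the lower bounds, take $\Delta=0$. Proposition 1(i) excludes degrees below two, and Theorem 2 excludes degree two when $m\le3$.

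Finally, let $u=-\rho\|s\|^2s$ with $\rho\ge\max\{2\delta/b^3,1/(T_cb^2)\}$. Then $\frac d{dt}\|s\|\le-\frac\rho2\|s\|^3$ for $\|s\|\ge b$, so degree three achieves (18) for every $m$. ∎

**Remark 2.** For $m\le3$, degree two is recovered by dynamic feedback. Append $4-m$ integrators to (17) and apply (19) to the joint state. Then (18) holds for the joint state, whatever the initial state of the controller.

## V. Conclusion

This note showed that predefined-time ultimate boundedness with predefined bound can be realized by quadratic systems in every dimension $n\ge4$, in the presence of bounded perturbations. The overshoot factor approaches its unattainable limit as the gain $\eta$ decreases, and the descent exponent does so as the dimension grows. Under linear overshoot, dimension four was shown to be necessary, which determines the least degree of a static polynomial reaching law satisfying (18).

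Dimensions two and three without an overshoot bound are not covered by Theorem 2. Future work may address these cases, numerical estimates of the constants $R_0$ and $T_0$, and the least degree of feedback for plants of higher relative degree.
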